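# On the Exchange Rate Between Architecture & Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Could a good enough architecture make the implicit bias of gradient descent redundant?

*Only at a price in data.*

This paper treats an architecture as an arbitrary prior over classifiers, and measures its bias by the error of a draw conditioned to fit the training set. Two matching results are proved. First, take any learning algorithm that uses $m$ examples, and any family of data distributions that has atomless inputs and is totally bounded in total variation. Then one purpose-built architecture, given $n$ examples, has average error exceeding the algorithm's by at most $m/(n+1)$, up to an arbitrarily small slack. Second, this cost cannot be improved in general, even by a constant factor. The witness is a high-dimensional Gaussian mixture with a random mean, with a target error $\varepsilon\to0$ that stays far above the Bayes error. Gradient descent on a linear model needs $(1+o(1))m_\star$ examples, for an explicit $m_\star$ that is assumed to diverge. *The best of all architectures* needs $(1+o(1))m_\star/\varepsilon$. With a fraction $\theta<1$ of that data, the largest expected posterior mass that any architecture can put on classifiers of error at most $\varepsilon$ is $\exp(-(\theta-1-\ln\theta+o(1))m_\star)$. On the same task, the best PAC-Bayes volume bound needs more data again, by a factor of half the signal-to-noise ratio.

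## 1 Introduction

Networks that are able to fit random labels still generalise on real ones (Zhang et al., 2017), so something must favour the good solutions. One explanation credits the optimiser, which seeks out large margins (Soudry et al., 2018). Another credits the architecture, under which good solutions occupy most of the volume (Valle-Pérez et al., 2019; Mingard et al., 2021).

Bernstein & Yue (2021) found evidence for both. In their experiments, the average solution of a wide network generalises, and a PAC-Bayes bound certifies this. But large margin solutions generalise much better, despite having vanishing posterior probability. The authors ask how much of the gap between the bound and gradient descent is slack in the bound, and how much is a real bias of the optimiser.

A comparison made on one architecture cannot settle the underlying question. If typical solutions lose to gradient descent, perhaps the prior was poorly chosen, and a better one would have the preference for margin built in. This paper therefore optimises over *all* priors. It makes the following contributions:

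**Section 3** *Implicit Bias of the Best Architecture.* On a totally bounded family of tasks with atomless inputs, typical solutions can imitate any learning algorithm (Theorem 1). Imitating an algorithm that uses $m$ examples adds $m/(n+1)$ to the error, plus an arbitrarily small slack.

**Section 4** *Testing the Bound.* A high-dimensional Gaussian mixture is introduced on which gradient descent is asymptotically optimal. Theorem 1 matches its error $\varepsilon$ using $1/\varepsilon$ times as much data.

**Section 5** *Implicit Bias of Gradient Descent.* On that task, no architecture does better (Theorem 2). The exponential rarity of good solutions under the best prior is determined exactly, and the gap between PAC-Bayes and gradient descent is split into two explicit factors (Theorem 3). For suitable parameters, every architecture needs exponentially more data than gradient descent.

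## 2 Related Work

**Typical solutions that generalise** Chiang et al. (2023) found experimentally that guessing weights until the data are fitted can rival gradient descent. Buzaglo et al. (2024) and Madhow & Wang (2026) prove that such guesses generalise when a small network explains the labels. Like the PAC-Bayes theorem of McAllester (1998), these results work by showing that the solutions have large volume. Livni & Moran (2020) show that PAC-Bayes bounds cannot certify every learnable problem. Theorem 1 does not rely on volume, and Theorem 3 measures what relying on it costs.

**Typical solutions that lose to gradient descent** Peleg & Hein (2024) and Pakman et al. (2026) measure the gap experimentally. Alexander et al. (2025) prove a gap for wide matrix factorisation with independent weights. Closest to Theorem 2, Chen & El Alaoui (2026) derive a large deviation principle for a uniformly random *linear* interpolator of a Gaussian mixture. They work with sample size proportional to dimension, and conclude that good interpolators are exponentially rare. Each of these separations fixes the form of the prior. Theorem 2 concerns a different asymptotic regime, holds for every prior over measurable classifiers, and is matched by an optimal one.

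**Emulating one learner by another** Abbe & Sandon (2020) show that stochastic gradient descent on a purpose-built network can emulate any efficient learner. Theorem 1 is a counterpart for typical solutions. Its proof borrows three ideas: describing a predictor by its mistakes (Ben-David et al., 2009), answering a test query at a random time of an online run (Helmbold & Warmuth, 1995), and drawing randomness from an atomless input (Dvoretzky et al., 1951).

**Lower bounds by fingerprinting** Lower bounds in differential privacy show that an accurate estimator must correlate with its training points (Bun et al., 2014; Dwork et al., 2015). Theorem 2 adapts this idea. It combines Gaussian isoperimetry with the volume ratios of Bernstein & Yue (2021, Theorem 3), which play the part of the privacy constraint.

## 3 Implicit Bias of the Best Architecture

### 3.1 Preliminary Notation

An *architecture* is a jointly measurable classifier $f(x;w)\in\{\pm1\}$ together with a probability measure $\mathbb P$ on its weights. It may be tailored to a family of tasks and to the sample size, but it is fixed before the task and the data are chosen. Networks of finite or infinite width, with any initialisation, are special cases.

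For a distribution $D$ and a training set $S$ of $n$ iid examples, let $\varepsilon_D(w)$ be the population error. Let $V_S$ be the set of weights with zero train error. The posterior and its average error are

$$\Pi_S(dw):=\frac{\mathbb I[w\in V_S]\,\mathbb P(dw)}{\mathbb P[V_S]},\qquad \varepsilon_D(V_S):=\int\varepsilon_D(w)\,\Pi_S(dw).$$

If $\mathbb P[V_S]=0$, set $\Pi_S:=0$ and $\varepsilon_D(V_S):=1$.

### 3.2 Imitating an Algorithm

**Theorem 1** (Typical solutions can imitate any algorithm). *Let $\mathcal D$ be a family of distributions on $\mathcal X\times\{\pm1\}$ that is totally bounded in total variation, and whose input marginals are atomless. Let $A$ be a possibly randomised learning algorithm that uses $m$ examples, and let $\varepsilon_D(A)$ be the random population error of its output. Fix $n\ge m$ and $\eta>0$. Then there is an architecture with finitely many weight settings such that, for every $D\in\mathcal D$ and every $a\in\mathbb R$,*

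$$\mathbb E\,\Pi_S\{w:\varepsilon_D(w)\le a+\eta\}\;\ge\;\Pr[\varepsilon_D(A)+\beta\le a]-\eta. \tag{1}$$

*Here $\beta$ is the $m$th smallest of $n$ iid uniform variables on $[0,1]$, independent of $\varepsilon_D(A)$. In particular,*

$$\mathbb E\,\varepsilon_D(V_S)\;\le\;\mathbb E\,\varepsilon_D(A)+\frac{m}{n+1}+2\eta. \tag{2}$$

The proof is in Appendix A.1. Label noise is allowed, and the bound involves neither the dimension nor the size of $\mathcal D$. One admissible family consists of all distributions on a cube whose class-conditional densities share a Lipschitz constant. Another consists of all distributions on a finite set of images, once a pixel of independent uniform noise is appended.

The idea is that a prior can read the training data through the exceptions it is forced to make. On a small part of input space, the classifier predicts arbitrary labels, apart from a list of exceptions stored in its weights. Any solution must list the training points that these labels get wrong. On the rest of input space, the classifier runs $A$ on that list. Catching $m$ points requires arbitrary labels that are wrong on a fraction of about $m/n$ of the inputs.

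The construction is artificial, but it need not be large.

**Proposition 1** (A small network suffices). *Let $M\ge2n^2/\eta$ be a power of two. Let $\mathcal D$ consist of all distributions whose inputs are $k$ arbitrary bits followed by $2\log_2M+1$ independent uniform bits. Suppose a Boolean circuit of size $T$ computes the prediction of $A$ from the labels, the first $k$ bits of the training and test inputs, and $\log_2M$ random bits. Then Inequalities 1 and 2 hold for a network of $\mathrm{poly}(T,n,k,\log M)$ threshold and relu units, whose weights are all fixed except for one drawn from $\mathcal N(0,1)$.*

## 4 Testing the Bound

The term $m/(n+1)$ is significant. An algorithm may reach a tiny error $\varepsilon$ from $m$ examples, while Inequality 2 needs about $m/\varepsilon$. This section sets up a task on which to test whether that loss is real.

Draw a mean $\mu$ from $\gamma:=\mathcal N(0,\rho I_d)$. The distribution $D_\mu$ has

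$$y\sim\mathrm{Unif}\{\pm1\},\qquad x=y(\mu+g),\qquad g\sim\mathcal N(0,I_d).$$

Write $\varepsilon_\mu$ for $\varepsilon_{D_\mu}$. From now on, expectations include the draw of $\mu$ unless stated otherwise. The signal-to-noise ratio is $\mathbb E\|\mu\|^2=\rho d$. For a target error $\varepsilon$, define

$$\Lambda:=\ln\frac1\varepsilon,\qquad m_\star:=\frac{2\Lambda}{\rho^2d}.$$

All asymptotic statements refer to a sequence of triples $(d,\rho,\varepsilon)$ satisfying

$$\varepsilon\to0,\qquad m_\star\to\infty,\qquad \rho\, m_\star=\frac{2\Lambda}{\rho d}\to0. \tag{3}$$

The last condition keeps $\varepsilon$ far above the Bayes error, whose logarithm is about $-\rho d/2$. These conditions imply $\rho\to0$ and $m_\star/d\to0$. They place no restriction on the relative rates of $m_\star$ and $1/\varepsilon$.

Consider the linear model $\operatorname{sign}(w\cdot x)$, trained from zero with a small step size on $n\le d$ examples. With the square loss and targets $\alpha y_i$, for any $\alpha>0$, gradient descent converges to a multiple of the minimum norm interpolant of the labels. With the logistic loss, it converges in direction to the maximum margin classifier (Soudry et al., 2018). The next proposition covers both. Let $Q$ be the upper tail of the standard Gaussian distribution, and $\phi$ its density.

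**Proposition 2** (Large margin is optimal). *Let $n\le d$. Let $w$ be any function of $S$ whose normalised margin $\min_i y_i\,w\cdot x_i/\|w\|$ is at least that of the minimum norm interpolant. Then*

$$\mathbb E\,\varepsilon_\mu(w)\le\Big(1+\frac{n\rho^2}{1+(n+1)\rho}\Big)^{-(d-n+1)/2}. \tag{4}$$

*For every $n$, every learning algorithm has expected error at least $Q(\rho\sqrt{nd})$.*

Under Condition 3 and for $n=O(m_\star)$, the bound in Inequality 4 equals $\varepsilon^{(1+o(1))n/m_\star}$. So gradient descent needs $(1+o(1))m_\star$ examples, and no algorithm needs asymptotically fewer. Theorem 1 then supplies an architecture that needs at most $(1+o(1))m_\star/\varepsilon$.

## 5 Implicit Bias of Gradient Descent

### 5.1 Good Solutions Are Rare Under Every Prior

**Theorem 2** (Optimal posterior mass of good solutions). *Assume Condition 3, fix $\theta\in(0,1)$, and set $J(\theta):=\theta-1-\ln\theta$. For every architecture and every $n\le\theta m_\star/\varepsilon$,*

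$$\mathbb E\,\Pi_S\{w:\varepsilon_\mu(w)\le\varepsilon\}\le e^{-(J(\theta)-o(1))\,m_\star}, \tag{5}$$

*where the $o(1)$ term depends on neither the architecture nor $n$. At $n=\lfloor\theta m_\star/\varepsilon\rfloor$, some architecture has expected mass at least $e^{-(J(\theta)+o(1))m_\star}$. If instead $\theta>1$ is fixed, some architecture has expected mass $1-o(1)$ at that $n$.*

The proof is in Appendix A.4. To see why the result holds, remove training point $i$ and consider the volume ratio

$$r_i:=\frac{\mathbb P[V_S]}{\mathbb P[V_{S\setminus i}]}.$$

A posterior draw can be regarded as ignoring point $i$ with probability $r_i$, apart from classifying it correctly. If the posterior has error $\varepsilon$, then $1-r_i$ averages about $\varepsilon$. So a draw really depends on only about $n\varepsilon$ training points. Reaching error $\varepsilon$ requires the information in $m_\star$ points, however they are selected.

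The exponent $J(\theta)m_\star$ has a matching interpretation. It is the Chernoff exponent for a Poisson variable of mean $n\varepsilon=\theta m_\star$ to reach $m_\star$.

### 5.2 Three-Way Comparison of Sample Complexity

The PAC-Bayes bound used by Bernstein & Yue (2021) has leading term $\frac1n\ln\frac1{\mathbb P[V_S]}$. Define three sample sizes:

- $N_{\rm GD}$ is the least $n$ at which gradient descent, with either loss from Section 4, has expected error at most $\varepsilon$.
- $N_{\rm avg}$ is the least $n$ at which some architecture has $\mathbb E\,\varepsilon_\mu(V_S)\le\varepsilon$.
- $N_{\rm PAC}$ is the least $n$ at which some architecture has $\frac1n\mathbb E\ln\frac1{\mathbb P[V_S]}\le\varepsilon$.

**Theorem 3** (The exchange rates). *Under Condition 3,*

$$N_{\rm GD}=(1+o(1))\,m_\star,\qquad N_{\rm avg}=(1+o(1))\,\frac{m_\star}{\varepsilon},\qquad N_{\rm PAC}=(1+o(1))\,\frac{\rho d}{2}\cdot\frac{m_\star}{\varepsilon}.$$

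The proof is in Appendix A.5. On this task, the gap between the best volume bound and gradient descent has two parts. Slack in the bound accounts for a factor of $\rho d/2$. The optimiser accounts for a factor of $1/\varepsilon$.

For example, take $\rho=d^{-1/2}$ and $\varepsilon=\exp(-d^{1/3})$. Gradient descent needs $(2+o(1))d^{1/3}$ examples. For large $d$, every architecture needs more than $\exp(d^{1/3})$.

### 5.3 The Role of Margin

Proposition 2 uses nothing about gradient descent except its margin. At $n=\lceil2m_\star\rceil$, a classifier with that margin has error at most $\varepsilon$ with probability $1-o(1)$. At the same $n$, Theorem 2 applies with arbitrarily small $\theta$. Under every architecture, all classifiers that are this accurate therefore have expected posterior mass at most $e^{-Cm_\star}$, for any fixed $C$ and far enough along the sequence.

Bernstein & Yue (2021) observed that the best functions can be improbable under the posterior. On this task, no choice of prior can prevent it.

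## 6 Discussion and Conclusion

Under the assumptions of Theorem 1, whatever an optimiser achieves with $m$ examples can be moved into the architecture, at a cost of $m/n$ in error. Theorems 2 and 3 show that a large margin optimiser can be worth exactly that much. At a fixed error level, an optimiser can save only a constant factor in data over the best architecture, up to a small change in that level. As the error tends to zero, it can save an unbounded factor.

The results have limits. The architecture in Theorem 1 is built around $A$, $\mathcal D$ and $n$, and no claim is made that a standard network performs as well. Nothing is claimed for general families with atoms, or without total boundedness. The lower bound is proved for one family of tasks, and concerns conditioning on zero train error. It does not cover likelihoods that reward margin.

One question left open is the role of width. Theorem 2 applies to Gaussian process priors, but it is not shown here whether any of them attains $N_{\rm avg}$.

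## Appendix A Proofs

### A.1 Imitating an Algorithm

*Proof of Theorem 1.* The steps below lose amounts in error and in probability that can be made arbitrarily small, by taking $\delta$ small and then $M$ large. These losses are absorbed into $\eta$.

**Step 1: a finite family.** Choose $D_1,\dots,D_K\in\mathcal D$ so that each $D\in\mathcal D$ is within total variation $\delta$ of some $D_k$. Replacing $D$ by $D_k$ changes every population error by at most $\delta$. It changes the law of a sample of size at most $n$ by at most $n\delta$. So it suffices to treat $D_1,\dots,D_K$.

**Step 2: a finite algorithm.** The prediction of $A$ is a measurable function of $m$ examples, a uniform seed in $[0,1]$, and a test input. Under a finite measure on a product space, a measurable set can be approximated by finite unions of rectangles. Apply this to the sum of the $K$ joint laws.

The result is a finite partition of $\mathcal X$ into cells, a power of two $M$, and an algorithm $\tilde A$. This algorithm sees each input only through its cell, and uses a uniform seed in $[M]:=\{1,\dots,M\}$. Under each $D_k$, its prediction differs from that of $A$ with probability at most $\delta^2$. By Markov's inequality, $\varepsilon_{D_k}(\tilde A)\le\varepsilon_{D_k}(A)+\delta$ with probability at least $1-\delta$. The value of $M$ may be increased freely.

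**Step 3: tags.** Lyapunov's (1940) theorem states that a finite atomless vector measure has convex range. Apply it repeatedly to $E\mapsto(D_k(E\times\{y\}))_{k,y}$, to split each cell into $2M^2$ pieces of equal vector measure. Index the pieces by a *time* $\tau\in[M]$, a *coin* $c\in\{\pm1\}$ and a *seed* $\sigma\in[M]$. Under every $D_k$, the triple $(\tau,c,\sigma)$ is uniform and independent of the pair (cell, label). The *code* of an input is its cell together with this triple.

**Step 4: the architecture.** A weight setting $w$ is a list of at most $n$ codes with strictly increasing times $\tau_1<\tau_2<\cdots$. Define a base prediction $b_w(x)$ as follows.

- If fewer than $m$ entries have time less than $\tau(x)$, then $b_w(x):=c(x)$.
- Otherwise, $b_w(x)$ is the prediction of $\tilde A$ at $x$. Here $\tilde A$ is trained on the cells of the first $m$ entries, with labels $-c_1,\dots,-c_m$ and seed $\sigma_1$.

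Set $f(x;w):=-b_w(x)$ if the code of $x$ is in the list, and $f(x;w):=b_w(x)$ otherwise. Note that $b_w(x)$ depends only on the entries with time less than $\tau(x)$.

Pad each list of times to length $n$ with the value $M+1$. Rank the lists in decreasing lexicographic order of their times, breaking ties arbitrarily. Give the list of rank $j$ prior probability proportional to $\delta^j$. The first solution in this order then has posterior probability at least $1-\delta$.

**Step 5: the first solution.** With probability at least $1-n^2/(2M)$, the training inputs have distinct times. Assume this. Visit them in order of time, and append the code of $x_i$ whenever the current list misclassifies it. The final list $w^*$ is a solution.

Let $w$ be another solution, and let $j$ be the first position at which the padded lists differ. If $w^*$ has ended before position $j$, then $\tau_j(w)<M+1=\tau_j(w^*)$. Otherwise, entry $j$ of $w^*$ comes from a training point $x_i$ with $b_{w^*}(x_i)\neq y_i$. Suppose $\tau_j(w)\ge\tau_j(w^*)$. Then the two lists have the same entries before time $\tau(x_i)$, and $w$ does not contain the code of $x_i$. So $w$ misclassifies $x_i$, a contradiction.

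In both cases $\tau_j(w)<\tau_j(w^*)$. Hence $w^*$ is the first solution.

**Step 6: its error.** Write $\tau(x_i)=\lceil Mu_i\rceil$, with $u_i$ uniform on $[0,1]$. Call $i$ a *hit* if $c(x_i)\neq y_i$. Set $u_i':=u_i/2$ for a hit, and $u_i':=(1+u_i)/2$ otherwise. The $u_i'$ are iid uniform, and are independent of the cells, labels and seeds.

Let $\beta$ be the $m$th smallest $u_i'$. Train $\tilde A$ on the examples with the $m$ smallest values, in order, using the seed of the first. Call the result $h$. It is independent of $\beta$, and is distributed as the output of $\tilde A$ on $m$ iid examples.

A test input has a listed code with probability at most $n/M$. If $\beta\le1/2$, the first $m$ entries of $w^*$ are the first $m$ hits, and $\tau_m=\lceil2M\beta\rceil$. The base prediction is a fair coin up to time $\tau_m$, and equals $h$ afterwards. Therefore

$$\varepsilon_{D_k}(w^*)\le\frac{\tau_m}{2M}+\varepsilon_{D_k}(h)+\frac nM\le\beta+\varepsilon_{D_k}(h)+\frac{n+1}{M}.$$

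If $\beta>1/2$, the base prediction is always the coin. The error is then at most $1/2+n/M$, so the same final bound holds. This proves Inequality 1. Integrating the tails and using $\mathbb E\beta=m/(n+1)$ gives Inequality 2. □

*Proof of Proposition 1.* Take the first $k$ bits as the cell, and read the tags from the remaining bits. Steps 1–3 are then unnecessary.

Encode a list as an integer of $\ell=\mathrm{poly}(n,k,\log M)$ bits whose leading blocks are $M+1-\tau_1,\dots,M+1-\tau_n$. The order of the integers then agrees with the order in Step 4. Encode the empty list as zero, and decode invalid integers as the empty list. A circuit of polynomial size computes $f$ from this integer and the input.

For a standard Gaussian weight $\xi$, use the integer $\min(\lfloor|\xi|/a\rfloor,2^\ell-1)$. Its bits can be extracted one at a time by threshold units. Since $Q(u+a)\le e^{-a^2/2}Q(u)$ for $u\ge0$, the first solution has posterior probability at least $1-e^{-a^2/2}$. Choose $a$ with $e^{-a^2/2}\le\eta/2$, and apply Steps 5 and 6. □

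### A.2 Large Margin Classifiers

*Proof of Proposition 2.* Let $z_i:=y_ix_i$ be the rows of a matrix $Z$. Given $S$, a fresh $z=yx$ is distributed as $\mathcal N(\hat\mu,\nu^2I_d)$, where

$$\hat\mu=\frac{\rho}{1+n\rho}\sum_iz_i,\qquad\nu^2=\frac{1+(n+1)\rho}{1+n\rho}.$$

So the conditional error of $w$ is $Q(w\cdot\hat\mu/(\nu\|w\|))$. The minimum norm interpolant has normalised margin $(\mathbf 1^T(ZZ^T)^{-1}\mathbf 1)^{-1/2}$.

The columns of $Z$ are iid $\mathcal N(0,\Sigma)$, with $\Sigma=I_n+\rho\mathbf 1\mathbf 1^T$. By Muirhead (1982, Theorem 3.2.12), the ratio

$$\xi:=\frac{\mathbf 1^T\Sigma^{-1}\mathbf 1}{\mathbf 1^T(ZZ^T)^{-1}\mathbf 1}$$

is chi-squared with $d-n+1$ degrees of freedom. Since $\mathbf 1^T\Sigma^{-1}\mathbf 1=n/(1+n\rho)$, the margin assumption gives

$$\frac{w\cdot\hat\mu}{\nu\|w\|}\ge\Big(\frac{n\rho^2\xi}{1+(n+1)\rho}\Big)^{1/2}.$$

Inequality 4 follows from $Q(a)\le e^{-a^2/2}$ and the moment generating function of $\xi$.

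Given $S$, the best possible classifier has error $Q(\|\hat\mu\|/\nu)\ge Q(\|\hat\mu\|)$. Also $\mathbb E\|\hat\mu\|^2=n\rho^2d/(1+n\rho)\le n\rho^2d$. Since $Q$ is convex and decreasing on $[0,\infty)$, Jensen's inequality gives the lower bound. □

### A.3 Two Gaussian Lemmas

The Gaussian isoperimetric inequality (Borell, 1975) states that a set of standard Gaussian measure $Q(a)$ has boundary measure at least $\phi(a)$. Two standard concentration bounds are also used. A 1-Lipschitz function of a standard Gaussian exceeds its median by more than $a$ with probability at most $Q(a)$. It exceeds its mean by more than $a$ with probability at most $e^{-a^2/2}$. Finally, $aQ(a)\le\phi(a)\le(a+1)Q(a)$ for $a\ge0$.

The Lipschitz bound in the next lemma is familiar from randomised smoothing (Salman et al., 2019).

**Lemma 1** (Accuracy is confined to few tasks). *For any classifier $w$, define $\psi_w$ by $\varepsilon_\mu(w)=Q(\psi_w(\mu))$. Then $\psi_w$ is smooth, $\|\nabla\psi_w\|\le1$, and $\gamma\{\psi_w>s\}\le Q(s/\sqrt\rho)$ for all $s>0$. Moreover, any locally Lipschitz $u\ge0$ that vanishes on $\{\psi_w\le s\}$ satisfies*

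$$\frac s\rho\int u\,d\gamma\le\int\|\nabla u\|\,d\gamma. \tag{6}$$

*Proof.* Let $h(z):=\Pr_y[f(yz;w)\ne y]$, so that $\varepsilon_\mu(w)=\mathbb E_g\,h(\mu+g)$. Since $h(z)+h(-z)=1$, this error lies in $(0,1)$ and $\psi_w$ is odd. The error is smooth in $\mu$, with

$$\nabla_\mu\varepsilon_\mu(w)=\mathbb E_g[g\,h(\mu+g)].$$

Fix a unit vector $v$. Among functions of $g$ with values in $[0,1]$ and mean $Q(a)$, the correlation with $v\cdot g$ is maximised by $\mathbb I[v\cdot g>a]$. The maximum is $\phi(a)$. Hence $\|\nabla_\mu\varepsilon_\mu(w)\|\le\phi(\psi_w(\mu))$, which says that $\|\nabla\psi_w\|\le1$. An odd function has median zero, so the bound on $\gamma\{\psi_w>s\}$ follows.

For $r>0$, the set $\{u>r\}$ has measure $Q(a)$ for some $a\ge s/\sqrt\rho$. Its boundary measure under $\gamma$ is therefore at least

$$\phi(a)/\sqrt\rho\;\ge\;aQ(a)/\sqrt\rho\;\ge\;(s/\rho)\,\gamma\{u>r\}.$$

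The co-area inequality (Bobkov & Houdré, 1997) states that $\int\|\nabla u\|\,d\gamma$ is at least the integral of these boundary measures over $r$. This gives Inequality 6. □

The next lemma bounds the bias created by selecting data, in the manner of Russo & Zou (2016).

**Lemma 2** (Selected noise). *Let $g_1,\dots,g_N$ be iid $\mathcal N(0,I_d)$. Let $\tilde{\mathbb E}$ be expectation under another probability measure, whose density with respect to the original is at most $1/p$. Let $a_i\in[0,1]$ be arbitrary random variables with $\tilde{\mathbb E}\sum_ia_i\le\kappa$. Then, for any $\varepsilon\in(0,1)$,*

$$\tilde{\mathbb E}\Big\|\sum_ia_ig_i\Big\|\le\sqrt{\kappa d}+2\sqrt{\kappa\Big(\kappa\ln\tfrac1\varepsilon+N\varepsilon+\ln\tfrac2p\Big)}.$$

*Proof.* For a fixed nonempty $B\subseteq[N]$, let

$$Y_B:=\Big(|B|^{-1/2}\Big\|\sum_{i\in B}g_i\Big\|-\sqrt d\Big)_+,$$

and let $Y_\emptyset:=0$. Under the original measure, $\Pr[Y_B>a]\le e^{-a^2/2}$. Hence $\mathbb E\,e^{Y_B^2/4}\le2$.

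Form a random set $I$ by including each $i$ with conditional probability $a_i$. By Jensen's inequality and Cauchy–Schwarz,

$$\tilde{\mathbb E}\Big\|\sum_ia_ig_i\Big\|\le\tilde{\mathbb E}\Big\|\sum_{i\in I}g_i\Big\|\le\sqrt{\kappa d}+\sqrt{\kappa\,\tilde{\mathbb E}Y_I^2}.$$

Another application of Jensen's inequality gives

$$\tilde{\mathbb E}\Big[\frac{Y_I^2}4-|I|\ln\frac1\varepsilon\Big]\le\ln\tilde{\mathbb E}\sum_B\varepsilon^{|B|}e^{Y_B^2/4}\le\ln\frac{2(1+\varepsilon)^N}{p}\le N\varepsilon+\ln\frac2p.$$

Combining the two displays proves the lemma. □

### A.4 Posterior Mass of Good Solutions

*Proof of Theorem 2.* Fix an architecture. None of the $o(1)$ or $O(\cdot)$ terms below depends on it, or on the sample size. The plan is to show that the mass of good solutions must grow at a definite rate with each extra example. Since it cannot exceed one, it must start out small.

**Step 1: a smoothed indicator.** Set

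$$t:=Q^{-1}(\varepsilon),\qquad\delta:=(\rho m_\star)^{1/4},\qquad s:=t-\delta/t,\qquad\varepsilon':=Q(s).$$

Then $\delta\to0$ and $t^2=(2+o(1))\Lambda$. Also $\varepsilon'=(1+o(1))\varepsilon$, because $\phi/Q\le t+1$ on $[s,t]$. Let

$$\lambda:=\delta t/\rho,\qquad\zeta:=e^{-\lambda(t-s)}=e^{-m_\star/\delta^2},\qquad\chi(a):=\big(e^{\lambda(\min(a,t)-t)}-\zeta\big)_+.$$

The function $\chi$ vanishes for $a\le s$, and equals $1-\zeta$ for $a\ge t$. It satisfies $|\chi'|\le\lambda(\chi+\zeta)$.

Abbreviate $\chi(\psi_w(\mu))$ to $\chi$. For a training set $S$ of size $N$, define

$$\omega:=\int\chi\,\Pi_S(dw),\qquad p_N:=\mathbb E\,\omega.$$

The left side of Inequality 5 is at most $p_n/(1-\zeta)$, so it suffices to bound $p_n$.

**Step 2: a good solution correlates with the noise.** Let $g_i:=y_ix_i-\mu$. With the convention $1/0:=0$, define

$$q_w(\mu):=\mathbb E_{S\sim D_\mu^N}\Big[\frac{\mathbb I[w\in V_S]}{\mathbb P[V_S]}\Big].$$

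For every $\mu$, we have $\int q_w(\mu)\,\mathbb P(dw)\le1$. So for $\mathbb P$-almost every $w$, the function $q_w$ is finite on $\mathbb Z^d$. Now $e^{N\|\mu\|^2/2}q_w(\mu)$ is the Laplace transform of a positive measure, and such a transform is finite on a convex set. Hence $q_w$ is finite and smooth on all of $\mathbb R^d$, with

$$\nabla q_w(\mu)=\mathbb E_{S\sim D_\mu^N}\Big[\frac{\mathbb I[w\in V_S]}{\mathbb P[V_S]}\sum_ig_i\Big].$$

Let $v=v_w(\mu)$ be the unit vector along this gradient, or zero where the gradient vanishes. Importantly, $v$ depends on $w$ and $\mu$ but not on $S$.

Apply Inequality 6 to $u=\chi\,q_w$. Almost everywhere,

$$\|\nabla u\|\le\lambda(\chi+\zeta)q_w+\chi\,v\cdot\nabla q_w.$$

Integrating over $w\sim\mathbb P$ gives

$$\frac s\rho\,p_N\le\lambda(p_N+\zeta)+\sum_{i=1}^N\mathbb E\int\chi\;v\cdot g_i\;\Pi_S(dw). \tag{7}$$

**Step 3: volume ratios limit the correlation.** Let $r_i:=\mathbb P[V_S]/\mathbb P[V_{S\setminus i}]$, with $r_i:=0$ if $\mathbb P[V_S]=0$. Let $a_i:=1-r_i$. Directly from the definitions,

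$$r_i\,\Pi_S(dw)=\mathbb I[f(x_i;w)=y_i]\;\Pi_{S\setminus i}(dw). \tag{8}$$

Given $\mu$, example $i$ is independent of $S\setminus i$. Also $\varepsilon_\mu(w)\le\varepsilon'$ wherever $\chi>0$. So Equation 8 gives

$$p_N\ge\mathbb E[r_i\,\omega]\ge(1-\varepsilon')\,p_{N-1}. \tag{9}$$

When $p_N>0$, define

$$\kappa_N:=N\Big(1-(1-\varepsilon')\frac{p_{N-1}}{p_N}\Big).$$

Let $\tilde{\mathbb E}$ be expectation under the density $\omega/p_N$, which is at most $1/p_N$. By Inequality 9, $\tilde{\mathbb E}\sum_ia_i\le\kappa_N$.

Split each summand of Inequality 7 using $1=r_i+a_i$. For the $r_i$ part, apply Equation 8 and average over example $i$. Since $g_i$ has mean zero, this part equals

$$-\,\mathbb E\int\chi\;v\cdot\nabla_\mu\varepsilon_\mu(w)\;\Pi_{S\setminus i}(dw)\;\le\;\phi(s)\,p_{N-1}\;\le\;2(t+1)\varepsilon'\,p_N.$$

The first inequality uses Lemma 1 and $\psi_w>s$. The second uses $\phi(s)\le(t+1)\varepsilon'$ and Inequality 9.

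The $a_i$ parts together are at most $p_N\,\tilde{\mathbb E}\|\sum_ia_ig_i\|$. Bounding this by Lemma 2 and dividing Inequality 7 by $p_N$ yields

$$\frac s\rho\le\lambda\Big(1+\frac\zeta{p_N}\Big)+2(t+1)N\varepsilon'+\sqrt{\kappa_Nd}+2\sqrt{\kappa_N\Big(\kappa_N\Lambda+N\varepsilon+\ln\tfrac2{p_N}\Big)}. \tag{10}$$

**Step 4: the mass must grow.** Put $K:=1+J(\theta)$. Suppose that $1\le N\le m_\star/\varepsilon$ and $p_N\ge e^{-Km_\star}$. The claim is that $\kappa_N\ge(1-o(1))m_\star$.

Assume $\kappa_N\le m_\star$, since otherwise there is nothing to prove. Multiply Inequality 10 by $\rho/t$. The left side becomes $1-o(1)$. On the right:

- The first term is at most $\delta(1+e^{Km_\star-m_\star/\delta^2})=o(1)$.
- The second and fourth terms are $O(\rho m_\star)=o(1)$.
- The third term is $(1+o(1))\sqrt{\kappa_N/m_\star}$, because $\rho^2d=2\Lambda/m_\star$.

This proves the claim. By the definition of $\kappa_N$, it follows that

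$$p_{N-1}\le p_N\exp\Big((1+o(1))\,\varepsilon-(1-o(1))\,\frac{m_\star}{N}\Big). \tag{11}$$

**Step 5: iteration.** Let $N_\star:=\lfloor m_\star/\varepsilon\rfloor$. If $p_N<e^{-Km_\star}$ for some $N\in(n,N_\star]$, then Inequality 9 gives

$$p_n\le(1-\varepsilon')^{-N_\star}e^{-Km_\star}=e^{-(J(\theta)-o(1))m_\star}.$$

Otherwise, multiply Inequality 11 over $n<N\le N_\star$, and use $p_{N_\star}\le1$. The exponents with $N\le\theta m_\star/\varepsilon$ are eventually negative, and may be dropped. The remaining exponents sum to

$$(1-\theta)m_\star-m_\star\ln\tfrac1\theta+o(m_\star)=-(J(\theta)-o(1))\,m_\star.$$

This proves Inequality 5.

**Step 6: attainment.** Fix a small $c>0$. Let $A$ be gradient descent on $m:=\lceil(1+c)m_\star\rceil$ examples. By Proposition 2, its expected error is $o(\varepsilon)$. So its error is at most $c\varepsilon/2$ with probability $1-o(1)$.

Apply Theorem 1 to the family $\{D_\mu:\|\mu\|\le R\}$, which is compact in total variation. Take $R$ large and $\eta$ small enough that their effects are negligible. With $n=\lfloor\theta m_\star/\varepsilon\rfloor$, the expected mass of $\{\varepsilon_\mu(w)\le\varepsilon\}$ is at least

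$$(1-o(1))\Pr[\beta\le(1-c)\varepsilon]=(1-o(1))\Pr[\mathrm{Bin}(n,(1-c)\varepsilon)\ge m].$$

If $\theta>1$ and $c$ is small enough, this tends to one by Chebyshev's inequality. If $\theta<1$, keep only the binomial term at $m$. Since $m/n\to0$, Stirling's formula shows that its logarithm is

$$m_\star\Big((1+c)\ln\frac{e(1-c)\theta}{1+c}-(1-c)\theta+o(1)\Big).$$

Letting $c\to0$ slowly gives $-(J(\theta)+o(1))m_\star$. □

### A.5 The Exchange Rates

*Proof of Theorem 3.* The formula for $N_{\rm GD}$ follows from Proposition 2 and $Q^{-1}(\varepsilon)^2=(2+o(1))\Lambda$. Below, $c>0$ is an arbitrarily small constant.

**The posterior average.** Apply Inequality 2 to the algorithm and family in Step 6 above. It gives $N_{\rm avg}\le(1+c+o(1))m_\star/\varepsilon$.

Conversely, suppose $\mathbb E\,\varepsilon_\mu(V_S)\le\varepsilon$. By Markov's inequality, the expected posterior mass of $\{\varepsilon_\mu(w)\le(1+c)\varepsilon\}$ is at least $c/(1+c)$. Apply Theorem 2 with target $(1+c)\varepsilon$ and $\theta=1-c$. It forces

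$$n\ge(1-o(1))\,\frac{1-c}{1+c}\cdot\frac{m_\star}{\varepsilon}.$$

**The volume bound, from below.** Note that $(\rho d/2)\,m_\star=\Lambda/\rho$. Suppose $\mathbb E\ln(1/\mathbb P[V_S])\le n\varepsilon$. Then $\mathbb P[V_S]>0$ almost surely. Draw $w\sim\Pi_S$. Then

$$\mathbb E\big[\mathbb P[V_S]\,(1-\varepsilon_\mu(w))^{-n}\big]=\int\mathbb E\big[\mathbb I[w\in V_S]\,(1-\varepsilon_\mu(w))^{-n}\big]\,\mathbb P(dw)=1.$$

By Jensen's inequality, $\mathbb E\,\varepsilon_\mu(w)\le\varepsilon$. So the event $G:=\{\varepsilon_\mu(w)<\Lambda\varepsilon\}$ has probability at least $1-1/\Lambda$.

Let $t_1:=Q^{-1}(\Lambda\varepsilon)$, so that $t_1^2=(2+o(1))\Lambda$. By Lemma 1,

$$\mathbb E\big[\mathbb P[V_S]\,\mathbb I[G]\big]\le\int\gamma\{\psi_w>t_1\}\,\mathbb P(dw)\le e^{-t_1^2/(2\rho)}.$$

Jensen's inequality, conditional on $G$, now gives

$$n\varepsilon\ge\mathbb E\ln\frac1{\mathbb P[V_S]}\ge\Pr[G]\Big(\frac{t_1^2}{2\rho}+\ln\Pr[G]\Big)=(1-o(1))\,\frac\Lambda\rho.$$

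**The volume bound, from above.** Let $\varepsilon_1:=\varepsilon/\Lambda^2$. Draw the following independently:

- a vector $u\sim\mathcal N(0,I_d)$;
- a resolution $k\ge1$, with probability $2^{-k}$;
- signs $(\xi_j)_{j\in\mathbb Z}$, each negative with probability $\varepsilon_1$.

Use the classifier $\xi_{\lfloor2^kx[1]\rfloor}\operatorname{sign}(u\cdot x)$, where $x[1]$ is the first coordinate of $x$.

Let $k(S)$ be the least resolution that puts the training inputs in distinct intervals. The density of $x[1]$ is at most one, so $\Pr[k(S)>k]\le n^22^{-k}$. Hence $\mathbb E\,k(S)=O(\ln n)$. Let $e(u)$ be the number of training errors of $\operatorname{sign}(u\cdot x)$. Then

$$\mathbb P[V_S]\ge2^{-k(S)}(1-\varepsilon_1)^n\;\mathbb E_u\big[\varepsilon_1^{\,e(u)}\big].$$

Change the law of $u$ to $U_\mu:=\mathcal N(b\mu/\sqrt\rho,\,(1-b^2)I_d)$, where

$$b^2:=\frac{2(1+\rho)\ln(1/\varepsilon_1)}{\rho d}\to0.$$

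By Jensen's inequality,

$$\ln\frac1{\mathbb P[V_S]}\le k(S)\ln2+2n\varepsilon_1+\mathrm{KL}\big(U_\mu\,\|\,\mathcal N(0,I_d)\big)+\mathbb E_{u\sim U_\mu}[e(u)]\,\ln\frac1{\varepsilon_1}.$$

Averaged over $\mu$, the divergence equals $-\frac d2\ln(1-b^2)=(1+o(1))\Lambda/\rho$.

After this averaging, the coordinate pairs of $(u,\,y_ix_i)$ are iid centred Gaussian pairs. Their correlation $r>0$ satisfies $r^2=b^2\rho/(1+\rho)$. For a standardised pair $(X,Y)$ with this correlation, $\mathbb E\,e^{-aXY}=(1+2ar-a^2(1-r^2))^{-1/2}$. Taking $a=r/(1-r^2)$ gives

$$\Pr[y_i\,u\cdot x_i\le0]\le(1-r^2)^{d/2}\le\varepsilon_1.$$

So the expected number of training errors is at most $n\varepsilon_1$. Altogether,

$$\mathbb E\ln\frac1{\mathbb P[V_S]}\le(1+o(1))\frac\Lambda\rho+O(\ln n)+O\Big(\frac{n\varepsilon}{\Lambda}\Big).$$

Take $n=\lceil(1+c)\Lambda/(\rho\varepsilon)\rceil$. Then $\ln n=o(\Lambda/\rho)$, so the right side is eventually at most $n\varepsilon$. Letting $c\to0$ completes the proof. □
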